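# BOUNDS FOR SYMMLQ IN TERMS OF THE MINRES CONVERGENCE HISTORY FOR NONSINGULAR SYMMETRIC LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** MINRES and SYMMLQ solve a nonsingular symmetric linear system from the same Lanczos data. Sleijpen, van der Vorst, and Modersitzki proved that, in exact arithmetic, the ratio of the $k$th SYMMLQ and MINRES residual norms is at most the condition number times a factor slightly larger than $k+1$. We will show that this factor can be replaced by $1+\min\{k,\frac12\ln(1/\rho_k)\}$, where $\rho_k$ is the residual reduction achieved by MINRES.

This follows from bounds that involve the whole MINRES convergence history. For every strictly decreasing history, our bound for the SYMMLQ error is attained, and the factor in our bound for the residual differs by at most 2 from the best possible one.

If the machine precision is small enough, then the logarithmic bound also holds, up to a factor 1.21, for the residual estimates computed in floating point arithmetic from a given Lanczos matrix, with the condition number of that matrix. Rounding errors in the Lanczos process and in the vector updates are not considered.

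**Key words.** linear systems, iterative methods, MINRES, SYMMLQ, convergence, stability

**AMS subject classifications.** 65F10, 65G50

## 1. Introduction.

Let $\mathbf A$ be a real, symmetric, nonsingular $n$ by $n$ matrix, possibly indefinite, and suppose that $\mathbf{Ax}=\mathbf b$ has to be solved iteratively. We start from the zero vector and scale so that $\|\mathbf b\|=1$. With

$$\mathcal K_k\equiv\operatorname{Span}\{\mathbf b,\mathbf{Ab},\dots,\mathbf A^{k-1}\mathbf b\},$$

the two methods of Paige and Saunders [13] are characterized as follows.

1. **MINRES** selects the $\mathbf x_k^{\rm MR}\in\mathcal K_k$ with the smallest residual norm.
2. **SYMMLQ** selects the $\mathbf x_k^{\rm ME}\in\mathbf A\mathcal K_k$ with the smallest error norm.

We write $\mathbf r_k^{\rm MR}$ and $\mathbf r_k^{\rm ME}$ for the residuals, and $\rho_k\equiv\|\mathbf r_k^{\rm MR}\|$. Both methods rest on the Lanczos relation

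$$\mathbf A\mathbf V_k=\mathbf V_{k+1}\underline T_k, \tag{1}$$

where the columns of $\mathbf V_k$ form an orthonormal basis of $\mathcal K_k$, and $\underline T_k$ is tridiagonal with $k+1$ rows and $k$ columns.

Sleijpen, van der Vorst, and Modersitzki [14] found that rounding errors may pollute the MINRES residual in proportion to $\kappa_2(\mathbf A)^2$. For ill-conditioned systems they therefore recommend SYMMLQ when storage is limited. The price is slower convergence, and their Theorem 3.2 bounds this price: in exact arithmetic,

$$\|\mathbf r_k^{\rm ME}\|\le\nu_{k+1}\,\kappa_2(\mathbf A)\,\rho_k,\qquad \nu_k\equiv k+\tfrac12\ln k. \tag{2}$$

Their proof also gives $\|\mathbf x-\mathbf x_k^{\rm ME}\|\le\nu_{k+1}\|\mathbf A^{-1}\|\rho_k$.

We are not aware of a published improvement of (2), although related comparisons have received attention. Estrin, Orban, and Saunders [5] give computable bounds for the SYMMLQ error in the positive definite case, using a lower bound for the smallest eigenvalue. For Galerkin iterates, the relation with the minimal residual is classical [1]. Chen and Meurant [3] deduce from it that the best Galerkin residual norm up to step $k$ is at most $\sqrt{k+1}\,\rho_k$, and they show that this factor is sharp. Bounds for Galerkin iterates that hold at least at every other step are given by Knizhnerman [11].

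In this paper we will measure the progress of the iteration by the decrease of the MINRES residual rather than by the number of steps. This enables us to answer the following questions.

• Can SYMMLQ fall further behind MINRES merely because many steps are needed to reach a given tolerance? The bound (2) leaves this open.

• If the MINRES convergence history is given, what is the worst that can happen to SYMMLQ?

• In how many steps can the ratio of the residual norms be of order $\kappa_2(\mathbf A)$? It is suggested in [14, Remark 3.4] that (2) can be sharp in only a few steps.

• Do the answers survive rounding errors in the SYMMLQ recurrences? The first order bound in [14, (60)] for the effect of the triangular solve grows like $k^3$.

To describe the outcome, let $\rho_k\neq0$, put $s_0\equiv0$ and $s_j\equiv\rho_j/\rho_{j-1}$, and define

$$\omega_k\equiv\sum_{j=0}^k\frac{1-s_j}{1+s_j}. \tag{3}$$

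We will show in section 2 that, in exact arithmetic, $\nu_{k+1}$ can be replaced by $\omega_k$, both for the error and for the residual. In particular,

$$\|\mathbf r_k^{\rm ME}\|\le\Big(1+\min\Big\{k,\ \tfrac12\ln\frac1{\rho_k}\Big\}\Big)\,\kappa_2(\mathbf A)\,\rho_k. \tag{4}$$

This is smaller than (2) for every $k\ge1$. If MINRES needs $10^4$ steps to reach $\rho_k=10^{-12}$, then $\nu_{k+1}$ exceeds $10^4$, while the factor in (4) is less than 15.

For the error, $\omega_k$ is the best possible factor for every strictly decreasing history. For the residual, we determine the best factor for such histories up to an additive constant 2. The last two questions are the subject of section 3.

**Notations.** Boldface is used for $n$-dimensional quantities, and for the machine precision $\mathbf u$. Unless indicated otherwise, norms are Euclidean, and $\kappa_2$ is the ratio of the largest and the smallest singular value. Rows, columns, and coordinates are numbered from 0, so that the standard basis vectors are $e_0,e_1,\dots$. The vector $y^{>k}$ is obtained from $y$ by setting the coordinates $0,\dots,k$ to zero. Quantities with a negative subscript are zero.

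## 2. Differences in convergence for SYMMLQ and MINRES.

### 2.1. The basic formulas in exact arithmetic.

Exact arithmetic is assumed throughout section 2. Let $m+1$ be the dimension of the largest Krylov subspace. This subspace is invariant, and it contains $\mathbf x$. In the Lanczos basis, the restriction of $\mathbf A$ to it is a symmetric tridiagonal matrix $T$, with diagonal $\alpha_0,\dots,\alpha_m$ and positive off-diagonal $\beta_1,\dots,\beta_m$. We put $\beta_0\equiv0$. Clearly $\|T\|\le\|\mathbf A\|$ and $\|T^{-1}\|\le\|\mathbf A^{-1}\|$.

We will work in these coordinates. The system then reads $Tx=e_0$, with solution $x=(\xi_0,\dots,\xi_m)^T$, and $\mathcal K_k$ is spanned by $e_0,\dots,e_{k-1}$. For $k>m$ both methods have found the solution, so we take $k\le m$.

Define $p_0,\dots,p_m$ by

$$p_0=1,\qquad \beta_jp_{j-1}+\alpha_jp_j+\beta_{j+1}p_{j+1}=0\quad(0\le j<m), \tag{5}$$

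and let

$$z_k\equiv(p_0,\dots,p_k,0,\dots,0)^T,\qquad P_k\equiv\|z_k\|^2,\qquad \tau_k\equiv z_k^Tx=\sum_{j=0}^kp_j\xi_j .$$

By (5), $z_k$ is orthogonal to $Te_0,\dots,Te_{k-1}$. Counting dimensions, we obtain the orthogonal splitting

$$\mathcal K_{k+1}=T\mathcal K_k\oplus\operatorname{Span}\{z_k\}. \tag{6}$$

The MINRES residual is the component of $e_0$ orthogonal to $T\mathcal K_k$, which is $z_k/P_k$. This gives the well-known formulas (cf. [3, Theorem 2.2])

$$\rho_k=P_k^{-1/2},\qquad s_k^2=\frac{P_{k-1}}{P_k},\qquad c_k^2+s_k^2=1\quad\text{with}\quad c_k\equiv p_k\rho_k. \tag{7}$$

In particular, $k\le m$ is equivalent to $\rho_k\ne0$. The SYMMLQ error is the component of $x$ orthogonal to $T\mathcal K_k$, so that

$$x-x_k^{\rm ME}=\frac{\tau_k}{P_k}z_k+x^{>k},\qquad \frac{\|x-x_k^{\rm ME}\|^2}{\rho_k^2}=\tau_k^2+P_k\|x^{>k}\|^2. \tag{8}$$

The splitting (6) and the coefficient $\tau_k$ are also the starting point in [14, Lemma 3.1].

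We need the classical form of the inverse of a tridiagonal matrix [6]. The column $T^{-1}e_i$ satisfies the recurrence in (5) for $j<i$, and by symmetry its coordinate 0 equals $\xi_i$. Therefore,

$$(T^{-1})_{ij}=(T^{-1})_{ji}=p_j\,\xi_i\qquad(j\le i). \tag{9}$$

It follows that $(T^{-1}z_k)^{>k}=P_k\,x^{>k}$, and hence

$$P_k\|x^{>k}\|^2\le\|T^{-1}\|^2. \tag{10}$$

### 2.2. A logarithmic relation between SYMMLQ and MINRES.

According to (9), $\tau_k$ is the sum of $k+1$ diagonal elements of $T^{-1}$. Bounding these separately gives a factor $k+1$, much as in (2). The next lemma shows that the sum can instead be written as a single value of the quadratic form of $T^{-1}$, at a vector that is usually short.

The choice of this vector is modeled on the use of square roots as test functions for Hardy's inequality; see Keller, Pinchover, and Pogorzelski [10].

LEMMA 2.1. *For $0\le k\le m$, let $w$ have the coordinates*

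$$w_j\equiv\frac{p_j}{\sqrt{P_j}+\sqrt{P_{j-1}}}\quad(j\le k),\qquad w_j\equiv0\quad(j>k). \tag{11}$$

*Then*

$$\|w\|^2=\omega_k,\qquad w^TT^{-1}w=\tau_k,\qquad (T^{-1}w)^{>k}=\sqrt{P_k}\;x^{>k}. \tag{12}$$

*Proof.* Since $p_j^2=P_j-P_{j-1}$, we have for $j\le k$ that

$$w_j^2=\frac{\sqrt{P_j}-\sqrt{P_{j-1}}}{\sqrt{P_j}+\sqrt{P_{j-1}}}=\frac{1-s_j}{1+s_j}\qquad\text{and}\qquad p_jw_j=\sqrt{P_j}-\sqrt{P_{j-1}} .$$

The first relation gives $\|w\|^2=\omega_k$. The second one gives

$$z_i^Tw=\sqrt{P_i}\qquad(i\le k). \tag{13}$$

From (9) and (13),

$$w^TT^{-1}w=\sum_{i=0}^k\xi_iw_i\Big(p_iw_i+2\sum_{j<i}p_jw_j\Big)=\sum_{i=0}^k\xi_iw_i\big(\sqrt{P_i}+\sqrt{P_{i-1}}\big)=\sum_{i=0}^k\xi_ip_i=\tau_k .$$

Finally, for $i>k$, coordinate $i$ of $T^{-1}w$ is $\xi_i\,z_k^Tw=\xi_i\sqrt{P_k}$. ∎

Thus both terms in (8) are controlled by the one vector $T^{-1}w$. For the residual we can gain a little more, because it depends on only part of the error vector. To express this, let, for $k\ge1$,

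$$\theta_k\equiv\sqrt{1-s_{k-1}^2s_k^2},\qquad \chi_k\equiv\sqrt{1+\theta_k^2(\omega_k^2-1)} .$$

Note that $\theta_k$ is small if MINRES has made little progress in the last two steps. We can now formulate our main result.

THEOREM 2.2. *Let $\mathbf A$ be symmetric and nonsingular, $k\ge1$, and $\rho_k\ne0$. Then, in exact arithmetic,*

$$\|\mathbf x-\mathbf x_k^{\rm ME}\|\le\omega_k\,\|\mathbf A^{-1}\|\,\|\mathbf r_k^{\rm MR}\|, \tag{14}$$

$$\|\mathbf r_k^{\rm ME}\|\le\chi_k\,\kappa_2(\mathbf A)\,\|\mathbf r_k^{\rm MR}\|, \tag{15}$$

*and*

$$\chi_k\le\omega_k\le1+k\,\frac{1-\rho_k^{1/k}}{1+\rho_k^{1/k}}\le1+\min\Big\{k,\ \tfrac12\ln\frac1{\rho_k}\Big\}. \tag{16}$$

*Proof.* The vector $w$ is orthogonal to $e_{k+1},\dots,e_m$. Bessel's inequality for $T^{-1}w$, together with (12), gives

$$\frac{\tau_k^2}{\omega_k}+P_k\|x^{>k}\|^2\le\|T^{-1}w\|^2\le\omega_k\|T^{-1}\|^2 .$$

We multiply by $\omega_k$ and use that $\omega_k\ge1$:

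$$\tau_k^2+P_k\|x^{>k}\|^2\le\omega_k^2\,\|T^{-1}\|^2. \tag{17}$$

In view of (8), this proves (14). The argument for (17) is also valid for $k=0$.

The residual $r_k^{\rm ME}=T(x-x_k^{\rm ME})$ belongs to $\mathcal K_{k+2}$. It is orthogonal to $\mathcal K_k$, because $T$ is symmetric and the error is orthogonal to $T\mathcal K_k$. Hence $\|r_k^{\rm ME}\|=\|B^T(x-x_k^{\rm ME})\|$, where $B$ consists of the columns $k$ and $k+1$ of $T$ (only column $k$ if $k=m$).

The rows $0,\dots,k-2$ of $B$ are zero, so only the coordinates $j\ge k-1$ of the error contribute. Since $(p_{k-1}^2+p_k^2)/P_k=\theta_k^2$, we find from (8), (17), and (10) that

$$\begin{aligned}\frac{\|r_k^{\rm ME}\|^2}{\rho_k^2}&\le\|B\|^2\big(\theta_k^2\tau_k^2+P_k\|x^{>k}\|^2\big)\\&=\|B\|^2\Big(\theta_k^2\big(\tau_k^2+P_k\|x^{>k}\|^2\big)+(1-\theta_k^2)P_k\|x^{>k}\|^2\Big)\le\chi_k^2\,\|B\|^2\,\|T^{-1}\|^2 .\end{aligned} \tag{18}$$

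As $\|B\|\le\|\mathbf A\|$, this proves (15).

The first inequality in (16) follows from $\theta_k\le1\le\omega_k$. For the others, note that

$$\frac{1-s_j}{1+s_j}=\tanh\Big(\tfrac12\ln\frac1{s_j}\Big)\quad(j\ge1),\qquad\sum_{j=1}^k\ln\frac1{s_j}=\ln\frac1{\rho_k}.$$

The function $\tanh$ is concave on $[0,\infty)$, so that $\omega_k\le1+k\tanh\big(\frac1{2k}\ln(1/\rho_k)\big)$. This is the second inequality. The third follows from $\tanh t\le\min\{1,t\}$. ∎

### 2.3. Matrices with a prescribed convergence history.

The factors $\omega_k$ and $\chi_k$ depend only on $\rho_0,\dots,\rho_k$. We will therefore test them on systems for which these numbers are prescribed, as was done for GMRES by Greenbaum, Pták, and Strakoš [8]. The condition number is left free.

THEOREM 2.3. *Let $k\ge1$, and let $1=\rho_0>\rho_1>\dots>\rho_k>0$ be given.*

(i) *There is a positive definite system of order $k+1$, with these MINRES residual norms, for which* (14) *is an equality.*

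(ii) *If $k\ge2$, then the supremum of $\|\mathbf r_k^{\rm ME}\|/(\kappa_2(\mathbf A)\rho_k)$, over all nonsingular symmetric systems with these MINRES residual norms, is at least $\theta_k\omega_{k-2}$. Moreover, $\theta_k\omega_{k-2}\ge\chi_k-2$.*

*Proof.* Put $P_j\equiv\rho_j^{-2}$ and $p_j\equiv\sqrt{P_j-P_{j-1}}>0$, and form $z_0,\dots,z_k\in\mathbb R^{k+1}$ as before. The vectors

$$d_j\equiv\frac{e_j}{p_j}-\frac{e_{j+1}}{p_{j+1}}\quad(j<k),\qquad d_k\equiv\frac{e_k}{p_k}$$

satisfy $d_j^Tz_j=1$, and $d_i^Tz_j=0$ for $i\ne j$. Hence, for arbitrary nonzero reals $a_0,\dots,a_k$, the matrices

$$\mathbf A=\sum_{j=0}^k\frac1{a_j}\,d_jd_j^T\qquad\text{and}\qquad\mathbf A^{-1}=\sum_{j=0}^ka_j\,z_jz_j^T \tag{19}$$

are each other's inverse.

The matrix $\mathbf A$ is tridiagonal with nonzero off-diagonal elements. With $\mathbf b=e_0$, the space $\mathcal K_j$ is therefore spanned by $e_0,\dots,e_{j-1}$. It is orthogonal to $\mathbf Az_j=d_j/a_j$, so that $z_j\perp\mathbf A\mathcal K_j$. Consequently, (6)–(8) hold. The MINRES residual norms are the prescribed ones, and

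$$\mathbf x-\mathbf x_k^{\rm ME}=\frac{\tau_k}{P_k}z_k,\qquad\tau_k=z_k^T\mathbf A^{-1}e_0=\sum_{j=0}^ka_jP_j. \tag{20}$$

It remains to select the $a_j$. Fix $l\le k$, and let $h_j\equiv1/(\sqrt{P_j}+\sqrt{P_{j-1}})$ for $j\le l$, and $h_{l+1}\equiv0$. These numbers decrease strictly. Put

$$a_j\equiv(h_j-h_{j+1})\rho_j>0\quad(j\le l),\qquad G_l\equiv\sum_{j=0}^la_jz_jz_j^T .$$

The vector (11), with $l$ in place of $k$, equals $w=\sum_{j\le l}(h_j-h_{j+1})z_j$. Hence $G_lw=w$, by (13).

The leading block of order $l+1$ of $G_l$ has positive elements, the rest of $G_l$ is zero, and $w_0,\dots,w_l$ are positive. By Perron's theorem, a positive eigenvector of a positive matrix belongs to its spectral radius. Using (13) once more, we conclude that

$$\|G_l\|=1,\qquad\sum_{j=0}^la_jP_j=w^TG_lw=\|w\|^2=\omega_l. \tag{21}$$

For (i), take $l=k$. Then $\mathbf A^{-1}=G_k$ is positive definite, and (20) and (21) give equality in (14).

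For (ii), take $l=k-2$, and complete the choice with

$$a_{k-1}=\epsilon\|d_{k-1}\|^2,\qquad a_k=-\epsilon\|d_k\|^2 .$$

As $\epsilon\downarrow0$, we have $\|\mathbf A^{-1}\|\to1$ and $\tau_k\to\omega_{k-2}$, while

$$\epsilon\mathbf A\to C\equiv\frac{d_{k-1}d_{k-1}^T}{\|d_{k-1}\|^2}-\frac{d_kd_k^T}{\|d_k\|^2}.$$

The matrix $C$ vanishes outside its trailing 2 by 2 block. This block is nonzero and symmetric with trace zero, so it is a multiple of an orthogonal matrix. Therefore

$$\|Cz_k\|=\|C\|\,(p_{k-1}^2+p_k^2)^{1/2}=\theta_k\|C\|\,\|z_k\|,$$

and (20) gives

$$\frac{\|\mathbf r_k^{\rm ME}\|}{\kappa_2(\mathbf A)\rho_k}=\frac{|\tau_k|}{\|\mathbf A^{-1}\|}\cdot\frac{\|\mathbf Az_k\|}{\|\mathbf A\|\,\|z_k\|}\ \longrightarrow\ \omega_{k-2}\,\theta_k .$$

Finally, squaring shows that $\chi_k\le1+\theta_k(\omega_k-1)$. Since $\omega_k\le\omega_{k-2}+2$, this implies $\chi_k\le2+\theta_k\omega_{k-2}$. ∎

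For $k=1$ we have $\chi_1\le2$, so that in this case too $\chi_k$ is within 2 of the best factor.

*Remark* 2.4. The logarithm in (4) cannot be avoided, and its coefficient cannot be lowered. Let $0<\rho<1$. For the history $\rho_j=\rho^{j/k}$, the second inequality in (16) is an equality, and $\omega_k\to1+\frac12\ln(1/\rho)$ as $k\to\infty$. By (i), this limit is the smallest factor in (14) that depends on $\rho_k=\rho$ alone.

For the residual, take $\rho<\delta<1$ and $s_{k-1}=s_k=\sqrt\delta$, and let $s_1,\dots,s_{k-2}$ be equal with product $\rho/\delta$. As $k\to\infty$, the lower bound in (ii) tends to $\sqrt{1-\delta^2}\,\big(1+\frac12\ln(\delta/\rho)\big)$. Since $\delta$ is arbitrary, the smallest factor in (15) that depends on $\rho$ alone is $(\frac12+o(1))\ln(1/\rho)$ as $\rho\to0$.

### 2.4. Other right-hand sides.

In [14, Theorem 3.3], the bound (2) is extended, with the same factor $\nu_{k+1}$, to the approximation of an arbitrary vector from the Krylov subspaces generated by $\mathbf b$. Lemma 2.1 does not apply there, but a weighted Cauchy–Schwarz inequality still leads to a logarithm. Let

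$$\zeta_k\equiv\sum_{j=0}^kc_j^2=1+\sum_{j=1}^k(1-s_j^2).$$

THEOREM 2.5. *Let $\rho_k\ne0$ and $\mathbf y\in\mathbb R^n$. Let $\mathbf y_k^{\rm ME}$ be the orthogonal projection of $\mathbf y$ onto $\mathbf A\mathcal K_k$, and put*

$$\mu_k\equiv\max_{0\le i\le k}\ \frac1{\rho_i}\,\min_{\mathbf v\in\mathcal K_i}\|\mathbf A(\mathbf y-\mathbf v)\| .$$

*Then*

$$\|\mathbf A(\mathbf y-\mathbf y_k^{\rm ME})\|\le\zeta_k\,\kappa_2(\mathbf A)\,\mu_k\,\rho_k,\qquad\zeta_k\le1+\min\Big\{k,\ 2\ln\frac1{\rho_k}\Big\}. \tag{22}$$

*Proof.* Let $\psi_j$ be the coefficient of $\mathbf y$ along the Lanczos vector with number $j$, and let $\epsilon_i$ be the distance from $\mathbf y$ to $\mathcal K_i$. For $i\le k$ we have

$$\epsilon_i^2=\sum_{j=i}^k\psi_j^2+\epsilon_{k+1}^2\qquad\text{and}\qquad\epsilon_i\le\|\mathbf A^{-1}\|\mu_k\rho_i .$$

From (6) and $p_j=c_j\sqrt{P_j}$ it follows that

$$\begin{aligned}P_k\|\mathbf y-\mathbf y_k^{\rm ME}\|^2&=\Big(\sum_{j=0}^kp_j\psi_j\Big)^2+P_k\epsilon_{k+1}^2\le\zeta_k\Big(\sum_{j=0}^kP_j\psi_j^2+P_k\epsilon_{k+1}^2\Big)\\&=\zeta_k\sum_{i=0}^kp_i^2\epsilon_i^2\le\zeta_k^2\,\|\mathbf A^{-1}\|^2\mu_k^2 .\end{aligned}$$

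This implies the first inequality in (22). The second follows from $1-s^2\le\min\{1,2\ln(1/s)\}$. ∎

## 3. Error analysis for the SYMMLQ recurrences.

In practice, the residual norms of both methods are monitored through scalar recurrences that involve only the Lanczos coefficients. As in [14], we will regard these coefficients as given.

By a *Lanczos matrix* we mean any $m+1$ by $m$ tridiagonal matrix $\underline T$ whose column $j$ has the elements $\beta_j,\alpha_j,\beta_{j+1}$ in the rows $j-1,j,j+1$, with $\beta_1,\dots,\beta_m>0$. It may come from a Lanczos process in which orthogonality has been lost. Its smallest singular value $\sigma$ is positive.

By Lemma A.1, a column can be appended to $\underline T$ so that we obtain a nonsingular symmetric tridiagonal $T$ with $\|T^{-1}\|$ arbitrarily close to $1/\sigma$. The results of section 2 apply to $Tx=e_0$. Hence, in bounds for quantities that are determined by $\underline T$, we may replace $\|T^{-1}\|$ by $1/\sigma$.

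### 3.1. The recurrences in exact arithmetic.

By (5) and (7), the number $\delta_j\equiv\beta_{j+1}c_{j+1}/s_{j+1}$ equals $-\rho_j(\alpha_jp_j+\beta_jp_{j-1})$. Starting from $c_0=1$ and $s_0=0$, we thus have, for $0\le j<m$,

$$\delta_j=-c_j\alpha_j-s_j(c_{j-1}\beta_j),\quad\ell_{jj}\equiv\sqrt{\delta_j^2+\beta_{j+1}^2},\quad c_{j+1}=\frac{\delta_j}{\ell_{jj}},\quad s_{j+1}=\frac{\beta_{j+1}}{\ell_{jj}}. \tag{23}$$

The unit vector

$$q_j\equiv s_{j+1}e_{j+1}-c_{j+1}\rho_jz_j$$

belongs to $\mathcal K_{j+2}$, and it is orthogonal to $z_{j+1}$ and to $T\mathcal K_j$. By (6), the vectors $q_0,\dots,q_{k-1}$ form an orthonormal basis of $T\mathcal K_k$. Hence $Te_i=\sum_{j\le i}\ell_{ij}q_j$ for $i<m$, with $\ell_{ij}=q_j^TTe_i$. Evaluation of these inner products gives the $\ell_{jj}$ of (23), and

$$\ell_{j,j-1}=s_j\alpha_j-c_j(c_{j-1}\beta_j),\qquad\ell_{j,j-2}=s_{j-1}\beta_j. \tag{24}$$

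All other $\ell_{ij}$ vanish. The SYMMLQ iterate is $x_k^{\rm ME}=\sum_{j<k}\gamma_jq_j$, with $\gamma_j\equiv q_j^Tx$. From $Tx=e_0$ we obtain

$$\gamma_0=1/\ell_{00},\qquad\gamma_j=(-\ell_{j,j-2}\gamma_{j-2}-\ell_{j,j-1}\gamma_{j-1})/\ell_{jj}\quad(j\ge1). \tag{25}$$

For $k<m$, the coordinates $k$ and $k+1$ of the SYMMLQ residual form the vector

$$t_k\equiv\begin{bmatrix}\ell_{kk}\gamma_k\\-(s_k\beta_{k+1})\gamma_{k-1}\end{bmatrix}=\rho_k\begin{bmatrix}\ell_{kk}\phi_k\\-\beta_{k+1}\phi_{k-1}\end{bmatrix},\qquad\phi_j\equiv\frac{\gamma_j}{\rho_j}. \tag{26}$$

Apart from signs and numbering, (23)–(26) are the scalar part of the SYMMLQ algorithm in [14, Figure 3], and $\|t_k\|$ is its estimate for the residual norm.

If $1\le k\le m-2$, then the matrix $B$ in (18) is part of $\underline T$, and we obtain

$$\|t_k\|\le\omega_k\,\kappa_2(\underline T)\,\rho_k. \tag{27}$$

### 3.2. Perturbed recurrences.

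We want the effect of a perturbation to be small relative to $\rho_k$, and so we scale the recurrence (25) with the MINRES residual norms. Fix $k<m$, and let

$$L\equiv(\ell_{ij})_{i,j=0}^k,\quad D\equiv\operatorname{diag}(1/\rho_0,\dots,1/\rho_k),\quad X\equiv DL^{-1}D^{-1},\quad f\equiv(\phi_0,\dots,\phi_k)^T .$$

Then (25) says that $f=DL^{-1}e_0$. Although $D$ may be very ill conditioned, the scaling costs only powers of $\omega_k$.

LEMMA 3.1. *We have*

$$\|f\|\le\frac{4\omega_k^{3/2}}{\sigma},\qquad\max_i\|e_i^TX\|\le\frac{6\omega_k^{3/2}}{\sigma},\qquad\|X\|\le\frac{8\omega_k^2}{\sigma}. \tag{28}$$

*Proof.* It suffices to prove (28) with $\Gamma\equiv\|T^{-1}\|$ in place of $1/\sigma$. Since $c_0^2+c_{k+1}^2\le2$, and $c_j^2\le4(1-s_j)/(1+s_j)$ for $1\le j\le k$, we have $\zeta_{k+1}\le4\omega_k$.

The definition of $q_i$ gives the first of the two formulas

$$\phi_i=s_{i+1}\sqrt{P_i}\,\xi_{i+1}-c_{i+1}\tau_i,\qquad\phi_{j-1}=\sqrt{P_j}\,\xi_j-c_j\tau_j. \tag{29}$$

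The second follows from the first, by $\sqrt{P_{j-1}}=s_j\sqrt{P_j}$ and $\tau_{j-1}=\tau_j-c_j\sqrt{P_j}\,\xi_j$. It also holds for $j=0$, where both sides vanish.

By (17), $|\tau_i|\le\omega_k\Gamma$ for $i\le k$. By (10),

$$\sum_{i=0}^kP_i\,\xi_{i+1}^2\le\sum_{j=0}^kp_j^2\,\|x^{>j}\|^2\le\zeta_k\Gamma^2 .$$

Hence (29) gives $\|f\|\le\sqrt{\zeta_{k+1}}\,(1+\omega_k)\Gamma\le4\omega_k^{3/2}\Gamma$.

From $Te_l=\sum_i\ell_{li}q_i$ we see that $(L^{-1})_{ij}=q_i^TT^{-1}e_j$. For $j\le i$, relation (9) shows that

$$e_{i+1}^TT^{-1}e_j=p_j\xi_{i+1},\qquad z_i^TT^{-1}e_j=P_j\xi_j+p_j(\tau_i-\tau_j).$$

We insert this in $X_{ij}=(\rho_j/\rho_i)\,q_i^TT^{-1}e_j$ and use (29). The result is

$$X_{ij}=c_j\phi_i-c_{i+1}\phi_{j-1}\qquad(j\le i), \tag{30}$$

while $X_{ij}=0$ for $j>i$.

Since $|\gamma_i|\le\|x-x_i^{\rm ME}\|$, we have $|\phi_i|\le\omega_k\Gamma$, by (8) and (17). Therefore

$$\|e_i^TX\|\le\sqrt{\zeta_k}\,|\phi_i|+\|f\|\le6\omega_k^{3/2}\Gamma .$$

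Finally, the numbers (30) are the 2 by 2 minors of the matrix with rows $(c_0,\dots,c_{k+1})$ and $(\phi_{-1},\dots,\phi_k)$. By Lagrange's identity, the sum of their squares is at most $\zeta_{k+1}\|f\|^2$. This gives the last bound in (28). ∎

The bound for $f$ answers the third question of the introduction.

COROLLARY 3.2. *In exact arithmetic, if $\rho_{k+1}\ne0$, then*

$$\sum_{j=0}^k\frac{\|\mathbf r_j^{\rm ME}\|^2}{\|\mathbf r_j^{\rm MR}\|^2}\le32\,\omega_k^3\,\kappa_2(\mathbf A)^2. \tag{31}$$

*Proof.* The numbers $\ell_{jj}$ and $\beta_{j+1}$ are at most $\|\underline T\|$. By (26), the sum is therefore at most $2\|\underline T\|^2\|f\|^2$. Now use (28), and note that $\kappa_2(\underline T)\le\kappa_2(\mathbf A)$ by (1). ∎

Thus, for $\epsilon>0$, the ratio of the residual norms exceeds $\epsilon\,\kappa_2(\mathbf A)$ in at most $32\omega_k^3/\epsilon^2$ of these steps.

The bounds for $X$ describe the propagation of errors in (25).

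LEMMA 3.3. *Let $\kappa\equiv\kappa_2(\underline T)$. Suppose that $\|DED^{-1}\|\le\eta\|\underline T\|$ and $8\eta\kappa\omega_k^2<1$. Then $L+E$ is nonsingular. If $\widetilde t_k$ is obtained from the first expression in* (26) *by replacing the $\gamma_j$ with the coordinates of $(L+E)^{-1}e_0$, then*

$$\|\widetilde t_k-t_k\|\le\frac{34\,\eta\,\kappa^2\,\omega_k^3}{1-8\eta\kappa\omega_k^2}\,\rho_k. \tag{32}$$

*Proof.* With $F\equiv DED^{-1}$ we have $DL^{-1}(L+E)D^{-1}=I+XF$, and $\|XF\|\le8\eta\kappa\omega_k^2<1$. So $L+E$ is nonsingular, and $\widetilde f\equiv D(L+E)^{-1}e_0$ satisfies

$$\widetilde f-f=-XF\widetilde f,\qquad\|\widetilde f\|\le\frac{\|f\|}{1-8\eta\kappa\omega_k^2}.$$

By (26),

$$\|\widetilde t_k-t_k\|\le\sqrt2\,\rho_k\,\|\underline T\|\,\max_i\|e_i^TX\|\,\|F\|\,\|\widetilde f\| .$$

Now (32) follows from (28) and $24\sqrt2<34$. ∎

To apply the lemma, we use $\rho_j=s_j\rho_{j-1}$ and the bounds

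$$\ell_{jj}\le\|\underline T\|,\qquad|\alpha_j|\le\|\underline T\|,\qquad\beta_j=s_j\ell_{j-1,j-1}\le s_j\|\underline T\|. \tag{33}$$

With (24), they show that the three diagonals of $DLD^{-1}$ are bounded by $\|\underline T\|$, $2\|\underline T\|$, and $\|\underline T\|$.

For the elementwise perturbations $|E|\le3\mathbf u|L|$ that are studied in [14, section 3], we may therefore take $\eta=12\mathbf u$. Compared with [14, (60)], the bound (32) then has $\omega_k^3$ in place of $k^3$, with a larger numerical constant, and no higher order terms have been neglected.

### 3.3. The computed residual estimates.

We will now include all rounding errors in (23)–(26), also those in the Givens rotations. We assume that each arithmetic operation and each square root has a relative error of at most $\mathbf u$, and that there is no underflow or overflow.

Computed quantities carry a hat. The vector $\widehat t_k$ is computed from the first expression in (26); for its first coordinate one may equally well take the computed numerator in (25). The computed MINRES estimate $\widehat\rho_k$ is the floating point product of $\widehat s_1,\dots,\widehat s_k$.

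As in the classical analysis of Sturm sequences [15], the errors in (23) can be attributed to the elements of the tridiagonal matrix. Here this destroys the symmetry on which section 2 depends. We will restore it by a column scaling, which leaves the rotations unchanged.

THEOREM 3.4. *Let $k\ge1$, and let $\underline T$ be a Lanczos matrix of floating point numbers with $k+2$ columns. Put*

$$\kappa\equiv\kappa_2(\underline T),\qquad\lambda\equiv1+\min\{k,\ \tfrac12|\ln\widehat\rho_k|\}.$$

*If $k\mathbf u\le10^{-4}$ and $\mathbf u\kappa\lambda^2\le10^{-4}$, then*

$$\|\widehat t_k\|\le\big(1+30\,k\mathbf u+2000\,\mathbf u\kappa\lambda^2\big)\,\lambda\,\kappa\,\widehat\rho_k\le1.21\,\lambda\,\kappa\,\widehat\rho_k. \tag{34}$$

*Proof.* Let $h\equiv1/(1-\mathbf u)$ and $v\equiv\mathbf u\kappa\lambda^2$. We write $\langle i\rangle$ for a number in $[h^{-i},h^i]$, possibly a different one at each occurrence (cf. [9, Chapter 3]). For $i\le19$ we have $|\langle i\rangle-1|\le(i+1)\mathbf u$.

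*The rotations.* Put $c_0=1$ and $s_0=0$. For $0\le j\le k$, define $(c_{j+1},s_{j+1})$ as the exactly normalized vector $(\widehat\delta_j,\beta_{j+1})$. Then

$$\widehat\ell_{jj}=(\widehat\delta_j^{\,2}+\beta_{j+1}^2)^{1/2}\langle2\rangle,\qquad\widehat c_{j+1}=c_{j+1}\langle3\rangle,\qquad\widehat s_{j+1}=s_{j+1}\langle3\rangle .$$

Counting the operations in the first formula of (23), we find

$$\widehat\delta_j=-c_j\alpha_j'-s_jc_{j-1}\beta_j',\qquad\text{with}\quad\alpha_j'=\alpha_j\langle5\rangle,\quad\beta_j'=\beta_j\langle9\rangle. \tag{35}$$

Put $\alpha'_{k+1}\equiv\alpha_{k+1}$ and $\beta'_{k+1}\equiv\beta_{k+1}$. Let $\underline T'$ be the tridiagonal matrix with the elements $\beta_j',\alpha_j',\beta_{j+1}$ in column $j$. Define $\Pi=\operatorname{diag}(\pi_0,\dots,\pi_{k+1})$ by

$$\pi_0=1,\qquad\pi_j\beta_j'=\pi_{j-1}\beta_j .$$

Then $\pi_j=\pi_{j-1}\langle9\rangle$ for $1\le j\le k$, and $\pi_{k+1}=\pi_k$. The matrix $\underline S\equiv\underline T'\Pi$ is a Lanczos matrix, with coefficients

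$$\bar\alpha_j=\pi_j\alpha_j',\qquad\bar\beta_j=\pi_j\beta_j'=\pi_{j-1}\beta_j .$$

By (35) and induction, the exact recurrence (23) for $\underline S$ produces $\delta_j=\pi_j\widehat\delta_j$, and precisely the $c_{j+1}$ and $s_{j+1}$ defined above ($j\le k$).

In the rest of the proof, $L$, $D$, $t_k$, $\rho_k$, and $\omega_k$ are the exact quantities for $\underline S$, and $\bar\kappa\equiv\kappa_2(\underline S)$. We have $\widehat\rho_k=\rho_k\langle4k\rangle$, and so (16) gives $\omega_k\le\lambda+2k\ln h\le h^{2k}\lambda$.

Furthermore, $\|\underline T'-\underline T\|\le(6+10)\mathbf u\|\underline T\|$. Since $\mathbf u\kappa\le v\le10^{-4}$, it follows that

$$\kappa_2(\underline T')\le\frac{1+16v}{1-16v}\,\kappa\le(1+33v)\kappa .$$

With $\kappa_2(\Pi)\le h^{9k}$, we arrive at

$$\rho_k\le h^{4k}\widehat\rho_k,\qquad\omega_k\le h^{2k}\lambda,\qquad\bar\kappa\le h^{9k}(1+33v)\kappa,\qquad\mathbf u\bar\kappa\omega_k^2\le1.005\,v. \tag{36}$$

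*The triangular solve.* The computed elements of the triangular factor satisfy

$$\pi_j\widehat\ell_{jj}=\ell_{jj}\langle2\rangle,\quad\pi_j\widehat\ell_{j,j-1}=s_j\bar\alpha_j\langle10\rangle-c_jc_{j-1}\bar\beta_j\langle18\rangle,\quad\pi_j\widehat\ell_{j,j-2}=s_{j-1}\bar\beta_j\langle13\rangle .$$

The evaluation of (25) is exact for a system with a further factor $\langle2\rangle$ in each diagonal element and $\langle1\rangle$ in each of the other elements. We multiply equation $j$ of that system by $\pi_j$. Because $\pi_0=1$, the right-hand side $e_0$ is not affected. Hence $(L+E)(\widehat\gamma_0,\dots,\widehat\gamma_k)^T=e_0$, where the only possibly nonzero elements of $E$ satisfy

$$|E_{jj}|\le5\mathbf u\,\ell_{jj},\qquad|E_{j,j-1}|\le12\mathbf u\,s_j|\bar\alpha_j|+20\mathbf u\,\bar\beta_j,\qquad|E_{j,j-2}|\le15\mathbf u\,s_{j-1}\bar\beta_j .$$

By (33) for $\underline S$, the three diagonals of $DED^{-1}$ are bounded by $5\mathbf u\|\underline S\|$, $32\mathbf u\|\underline S\|$, and $15\mathbf u\|\underline S\|$. We may therefore take $\eta=52\mathbf u$ in Lemma 3.3, and (36) shows that $8\eta\bar\kappa\omega_k^2<0.042$. Combining (27), (32), and (36), we obtain

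$$\|\widetilde t_k\|\le\Big(1+\frac{34\cdot52\cdot1.005}{0.958}\,v\Big)\omega_k\bar\kappa\rho_k\le(1+1860v)\,\omega_k\bar\kappa\rho_k .$$

*The estimate.* Since $\pi_k=\langle9k\rangle$, the coordinates of $\widehat t_k$ are

$$\ell_{kk}\widehat\gamma_k\langle9k+3\rangle\qquad\text{and}\qquad-s_k\bar\beta_{k+1}\widehat\gamma_{k-1}\langle9k+5\rangle .$$

Therefore $\|\widehat t_k\|\le h^{9k+5}\|\widetilde t_k\|$, and (36) leads to

$$\|\widehat t_k\|\le h^{24k+5}(1+33v)(1+1860v)\,\lambda\kappa\widehat\rho_k .$$

Under our assumptions, $h^{24k+5}\le h^{29k}\le1+30k\mathbf u$ and $(1+33v)(1+1860v)\le1+1900v$. This implies (34). ∎

*Remark* 3.5. Theorem 3.4 requires no orthogonality of the Lanczos vectors. To relate $\kappa$ to $\mathbf A$, suppose that $\underline T$ is an exact Lanczos matrix for a symmetric matrix whose eigenvalues are within $\epsilon\|\mathbf A\|$ of the spectrum of $\mathbf A$. If $\epsilon\kappa_2(\mathbf A)<1$, then (1) gives

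$$\kappa\le\frac{1+\epsilon}{1-\epsilon\kappa_2(\mathbf A)}\,\kappa_2(\mathbf A).$$

For the finite precision Lanczos process, such matrices were constructed by Greenbaum [7]. In the recent construction of Chen [2], $\epsilon$ is the accuracy of the vector operations times a polynomial in the number of steps.

## 4. Discussion and conclusions.

We have seen that, in exact arithmetic, the loss of SYMMLQ with respect to MINRES can be bounded in terms of the condition number and the residual reduction alone. Each MINRES step contributes $(1-s_j)/(1+s_j)$ to the factor $\omega_k$, so that a step in which MINRES stagnates contributes nothing. This matters most for ill-conditioned indefinite systems, where the number of steps is large and where SYMMLQ is recommended in [14].

In [14, section 4], the delay of SYMMLQ is described as the number of steps needed for an additional reduction by $\kappa_2(\mathbf A)$. We can now make this precise without reference to $k$. Let $0<\epsilon\le1$ and $\Lambda\equiv1+\ln(\kappa_2(\mathbf A)/\epsilon)$. The function $\rho\,(1+\frac12\ln(1/\rho))$ increases on $(0,1]$, and $\ln\Lambda\le\Lambda-1$. Hence (4) shows that

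$$\|\mathbf r_k^{\rm MR}\|\le\frac{\epsilon}{\kappa_2(\mathbf A)\,\Lambda}\qquad\text{implies}\qquad\|\mathbf r_k^{\rm ME}\|\le\epsilon .$$

For every strictly decreasing MINRES history, the factor in the error bound (14) cannot be improved. For the residual, the best factor lies between $\chi_k-2$ and $\chi_k$; we have not determined its exact value. Smaller factors may be possible if the condition number is prescribed along with the history.

Under the two conditions on the precision in Theorem 3.4, the logarithmic bound carries over to the computed residual estimates, with the condition number of the Lanczos matrix. That theorem does not address the gap between the estimate and the true residual of the computed iterate. For a first order discussion of this gap we refer to [14, (43)].

## Appendix.

The following lemma is a consequence of Krein's norm-preserving extension of symmetric operators [12]; see also [4]. We include a proof because we need the extension to be nonsingular.

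LEMMA A.1. *Let $\underline T$ be an $m+1$ by $m$ Lanczos matrix with smallest singular value $\sigma$, and let $\Gamma>1/\sigma$. Then $\underline T$ consists of the first $m$ columns of a nonsingular symmetric tridiagonal matrix $T$ of order $m+1$ with $\|T^{-1}\|<\Gamma$.*

*Proof.* Let $\underline T=QR$, with $R$ square and $U\equiv[Q,z]$ orthogonal, and let $\underline I$ consist of the first $m$ columns of the identity of order $m+1$. The matrix $Y\equiv\underline IR^{-1}$ has full column rank and norm $1/\sigma$. The matrix $H\equiv Q^TY=R^{-T}(\underline T^T\underline I)R^{-1}$ is symmetric. With $g\equiv Y^Tz$, consider

$$M\equiv\begin{bmatrix}H&g\\g^T&a\end{bmatrix}.$$

Since $\|H\|<\Gamma$, taking Schur complements shows that both matrices $\Gamma I\pm M$ are positive definite precisely when

$$-\Gamma+g^T(\Gamma I+H)^{-1}g<a<\Gamma-g^T(\Gamma I-H)^{-1}g .$$

This interval has length $2\Gamma\big(1-g^T(\Gamma^2I-H^2)^{-1}g\big)$. The length is positive, because $\Gamma^2I-H^2-gg^T=\Gamma^2I-Y^TY$ is positive definite.

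If $H$ is nonsingular, then $M$ is singular for only one value of $a$. If $Hy=0$ for some $y\ne0$, then $g^Ty\ne0$, since the first $m$ columns $U^TY$ of $M$ are independent. In that case the range of $M$ contains $e_m$. A null vector of the symmetric matrix $M$ then has last coordinate zero, and so it vanishes.

We can thus choose $a$ so that $M$ is nonsingular and $\|M\|<\Gamma$. The matrix $G\equiv UMU^T$ satisfies $GQ=Y$, that is, $G\underline T=\underline I$. Therefore $T\equiv G^{-1}$ has $\underline T$ as its first $m$ columns. Being symmetric, it is tridiagonal. ∎
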